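# Sparseness of the L2-SVM—A Sharp Condition on the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine with the squared hinge loss (L2-SVM) uses almost every sample from the noisy part of a distribution as a support vector. We ask what decides its behaviour on the noise-free part. For the Gaussian RBF kernel and two noise-free classes, we show that the fraction of support vectors tends to 0 for all input densities if and only if the common boundary of the classes is pluripolar. Thus analytic boundaries guarantee sparseness, but $C^\infty$ boundaries do not. Moreover, for every universal kernel, reversing the labels on a set of arbitrarily small probability can make the fraction tend to 1. In particular, the published theorem that the fraction tends to the probability of noise is false. It fails even on an interval with uniform inputs and a monotone, piecewise analytic class probability.

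## 1 Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be a training set with inputs in $X$ and labels in $Y:=\{-1,1\}$. The L2-SVM computes a solution $(f_{T,\lambda},b_{T,\lambda})$ of

$$\min_{f\in H,\ b\in\mathbb R}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\big(1-y_i(f(x_i)+b)\big)_+^2 , \tag{1}$$

where $H$ is the reproducing kernel Hilbert space of a kernel $k$, $\lambda>0$, and $t_+:=\max\{0,t\}$. Omitting the square on the loss gives the L1-SVM. Our main example is the Gaussian RBF kernel $k(x,x')=\exp(-\sigma^2\|x-x'\|_2^2)$ with fixed $\sigma>0$. All our results hold both for (1) and for the variant with $b:=0$.

Differentiating (1) shows that

$$f_{T,\lambda}=\frac1{\lambda n}\sum_{i=1}^n y_i\,\xi_i\,k(x_i,\cdot),\qquad \xi_i:=\big(1-y_i(f_{T,\lambda}(x_i)+b_{T,\lambda})\big)_+ . \tag{2}$$

The support vectors are therefore the samples with positive slack $\xi_i$. Their number $\#SV(f_{T,\lambda})$ determines the cost of evaluating the classifier.

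Where the labels are noise-free, consistency forces the slacks to become small. A small slack costs as much in (2) as a large one, however, so sparseness depends on whether the slacks vanish exactly. Which property of the classification problem decides this? We show that for the Gaussian kernel and noise-free classes it is a potential-theoretic property of the decision boundary. We also find that the limit theorem for the L2-SVM in [1] is incorrect.

Section 2 fixes the notation and reviews earlier work. Section 3 states and discusses the results, and Section 4 proves them.

## 2 Notations and known results

Throughout, $X$ is the closed unit ball of $\mathbb R^d$ and $\mu$ is the uniform distribution on $X$. Other balls are covered by rescaling. The samples are drawn independently from a distribution $P$ on $X\times Y$ with marginal $P_X$. We write

$$u_P(x):=P(1|x)-P(-1|x),\qquad N_P:=\{|u_P|<1\},\qquad \mathcal S_P:=P_X(N_P).$$

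Thus $\mathcal S_P$ is the probability of noise. The Bayes risk is denoted by $\mathcal R_P$. A continuous kernel is universal if $H$ is dense in $C(X)$, as it is for the Gaussian kernel. We call $(\lambda_n)$ *admissible* if $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Limits of random quantities, including statements with $o(n)$, are meant in probability.

Steinwart [2] proved that the L2-SVM with a universal kernel has at least $\mathcal S_Pn-o(n)$ support vectors. In [1] he considered analytic universal kernels, marginals with a Lebesgue density, non-trivial problems and sufficiently slowly decreasing $(\lambda_n)$. Under a mild condition on the noise, he showed that the fraction of support vectors of the L1-SVM tends to $2\mathcal R_P$. For the L2-SVM, Theorem 3.9 of [1] asserts that

$$\frac{\#SV(f_{T,\lambda_n})}{n}\to\mathcal S_P \tag{3}$$

whenever $\mathcal R_P>0$. Remark 3.10 of [1] extends this to noise-free problems if $b:=0$.

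Bartlett and Tewari [3] generalized the L1 result to a family of losses with a kink at the margin, and Steinwart and Christmann [4] treated the $\varepsilon$-insensitive loss. It is also known that every sample can be a support vector when the dimension grows with $n$ [5]. We are not aware of earlier work that questions (3) or relates it to the geometry of the classes.

We need two facts about the space $\Pi_D$ of real polynomials of degree at most $D$. Write $\|\cdot\|_A$ for the supremum norm on $A$. A subset of $\mathbb R^d\subset\mathbb C^d$ is *pluripolar* if some plurisubharmonic function $v\not\equiv-\infty$ on $\mathbb C^d$ equals $-\infty$ on it. For $d=1$ this means zero logarithmic capacity. By the Bernstein–Walsh–Siciak theory [6, Ch. 5], a compact set $B\subset X$ is **not** pluripolar if and only if there is a $C\ge1$ with

$$\|q\|_X\le C^D\|q\|_B\qquad\text{for all } D\ge1,\ q\in\Pi_D . \tag{4}$$

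In that case $X$ may be replaced on the left by any compact subset of $\mathbb C^d$, with a different $C$. The second fact is the Remez inequality of Brudnyi and Ganzburg [7]:

$$\mu\big(|q|\le t^D\|q\|_X\big)\le 4dt\qquad\text{for all } D\ge1,\ 0\ne q\in\Pi_D,\ 0<t<1 . \tag{5}$$

## 3 New bounds

We first show that no upper bound below 1 follows from the marginal, the noise set and the noise level.

**Theorem 3.1** *Let $k$ be universal, let $P_0$ be a distribution whose marginal has no atoms, and let $\varepsilon>0$. Then there is a set $E\subset X$ of probability less than $\varepsilon$ with the following property. If $P$ is obtained from $P_0$ by reversing the labels on $E$, then for every admissible sequence the L2-SVM satisfies*

$$\frac{\#SV(f_{T,\lambda_n})}{n}\to1 .$$

**Remark 3.2** Reversing labels changes none of $P_X$, $\mathcal S_P$ and $\mathcal R_P$. For small $\varepsilon$ it also preserves the property of having two non-vanishing classes. Hence Theorem 3.9 and Remark 3.10 of [1] are false for every kernel to which they refer, however slowly $\lambda_n$ decreases.

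The gap is in the definition of $\delta_n$ in the proof of that theorem. It requires a $\delta$ for which the population solution is rarely within $\delta$ of the margin, and also rarely falls short of the margin by more than $\delta$ on the noise-free set. Each requirement can be met, but not necessarily by the same $\delta$. This objection does not concern the results of [1] on the L1-SVM and the LS-SVM.

The set $E$ is irregular at all scales. Our main result determines exactly how regular the classes have to be. Let $X_+$ and $X_-$ be disjoint, non-empty open subsets of $\mathbb R^d$ contained in $X$, and let

$$B:=\overline{X_+}\cap\overline{X_-}$$

be the decision boundary. Let $\mathcal P$ be the set of distributions that are concentrated on $(X_+\times\{1\})\cup(X_-\times\{-1\})$, give positive mass to both parts, and have a marginal with a Lebesgue density. With the total variation norm, $\mathcal P$ is an open subset of a complete metric space. The word *generic* is meant in the sense of Baire category.

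We say that $P$ *saturates* a set $K\subset X$ if there is a null sequence $\Lambda\subset(0,\infty)$ such that, for every admissible $(\lambda_n)$ with values in $\Lambda$, all but $o(n)$ of the samples in $K$ are support vectors. By repeating values, such a sequence can be made to decrease as slowly as one wishes. Along it, Lemma 4.1 below gives

$$\#SV(f_{T,\lambda_n})\ge P_X(K\cup N_P)\,n-o(n). \tag{6}$$

**Theorem 3.3** *Let $k$ be a Gaussian RBF kernel.*

*(i) If $B$ is pluripolar, then $\#SV(f_{T,\lambda_n})/n\to0$ for every $P\in\mathcal P$ and every admissible sequence.*

*(ii) If $B$ is not pluripolar, then there is a ball $K\subset X_+$ which is saturated by a generic $P\in\mathcal P$. In particular, for every $\varepsilon>0$ there are a $P\in\mathcal P$ and arbitrarily slow admissible sequences with $\#SV(f_{T,\lambda_n})\ge(1-\varepsilon)n-o(n)$.*

**Example 3.4** Countable unions of real analytic hypersurfaces are pluripolar. Hence (i) applies to all piecewise analytic boundaries. For $d=1$ it applies to every countable $B$. In contrast, let $X_+$ and $X_-$ consist of the gaps of even and of odd generation of the middle-thirds Cantor set. Then $B$ has Lebesgue measure zero but positive capacity, so (ii) applies.

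**Example 3.5** Smoothness of the boundary is not enough. Non-pluripolar smooth curves were discovered by Diederich and Fornæss [8]; see also [9]. For a real example in the plane, consider the points

$$\Big(\sum_{l\ge1}(2a_l+c_l)10^{-l},\ \sum_{l\ge1}c_l10^{-l^2}\Big),\qquad a_l,c_l\in\{0,1\}.$$

If the digits of two such points first differ at index $l$, their abscissae differ by at least $\frac23 10^{-l}$ and their ordinates by at most $2\cdot10^{-l^2}$. Whitney's extension theorem, with all derivatives prescribed to be zero, puts these points on the graph of a $C^\infty$ function.

The non-empty horizontal sections of this point set are translates of $\{\sum 2a_l10^{-l}\}$, and its set of ordinates is $\{\sum c_l10^{-l^2}\}$. Both sets have positive capacity, because their coin-tossing measures have finite logarithmic energy. Applying (4) first in $x_1$ and then in $x_2$ shows that the point set satisfies (4). So (ii) applies to the two sides of the graph.

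**Remark 3.6** By [1, Remark 3.8], the Gaussian L1-SVM without offset is sparse for every $P\in\mathcal P$ if $\lambda_n$ decreases slowly enough, whatever $B$ is. The dichotomy is thus caused by squaring the loss.

A noise set of positive volume is never pluripolar. This suggests that for noisy problems even a very regular geometry does not guarantee (3), and our last result confirms it. Write $\widehat g:=\max\{-1,\min\{1,g\}\}$. For $\psi\in C(X)$, let $P_\psi$ be the distribution with marginal $\mu$ and $u_{P_\psi}=\widehat\psi$.

**Theorem 3.7** *Let $k$ be a Gaussian RBF kernel and let $\psi$ be a polynomial with $\min_X\psi<-1$ and $\max_X\psi>1$.*

*(i) The limit (3) holds for $P_\psi$ and every admissible sequence.*

*(ii) There are a ball $K\subset X$ and functions $\psi_m\to\psi$ in $C^\infty(X)$ such that each $\psi_m$ is real analytic near $\{|\psi_m|\le1\}$, $\psi_m>1$ on $K$, and $P_{\psi_m}$ saturates $K$. Hence for $P=P_{\psi_m}$ there are arbitrarily slow admissible sequences with*

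$$\#SV(f_{T,\lambda_n})\ge\big(\mathcal S_P+\mu(K)\big)n-o(n).$$

**Example 3.8** Take $d=1$ and $\psi(x)=2x$. Then (3) fails for a problem with uniform inputs on $[-1,1]$ in which $P(1|x)$ first equals 0, then rises along a strictly increasing analytic arc, and then equals 1.

**Remark 3.9** Theorem 3.1 concerns all admissible sequences, whereas parts (ii) of Theorems 3.3 and 3.7 concern selected values of $\lambda$. We make no claim about the other values. For noisy problems we also do not obtain a geometric characterization of (3), only the sufficient condition in Lemma 4.3.

## 4 Proofs

For $g:X\to\mathbb R$ and a distribution $Q$, put

$$\xi_g(x,y):=(1-yg(x))_+,\qquad \mathcal E_Q(g):=\mathbb E_Q\,\xi_g^2 .$$

We identify $T$ with its empirical distribution. With $\kappa:=\sup_x k(x,x)^{1/2}$, let

$$G_\lambda:=\{f+b:\ \|f\|_H\le\lambda^{-1/2},\ |b|\le1+\kappa\lambda^{-1/2}\}.$$

This set is relatively compact in $C(X)$. In the variant without offset, all offsets below are 0.

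The minimum of $\lambda\|f\|_H^2+\mathcal E_Q(f+b)$ is at most 1, and reducing $|b|$ to $1+\|f\|_X$ never increases the loss. We can therefore fix a minimizer $g_{Q,\lambda}=f_{Q,\lambda}+b_{Q,\lambda}$ in $G_\lambda$. Its slack $\xi_{Q,\lambda}$ satisfies $\mathbb E_Q\xi_{Q,\lambda}^2\le1$ and the optimality condition

$$\mathbb E_Q\big[y\,\xi_{Q,\lambda}\,(h+b)\big]=\lambda\langle f_{Q,\lambda},h\rangle\qquad\text{for all } h\in H \text{ and all offsets } b. \tag{7}$$

The elementary inequality $t_+^2-s_+^2\ge2s_+(t-s)+(t_+-s_+)^2$ gives

$$\mathcal E_Q(h)-\mathcal E_Q(g)\ge-2\,\mathbb E_Q\big[y\,\xi_g\,(h-g)\big]+\mathbb E_Q(\xi_h-\xi_g)^2 . \tag{8}$$

By (7) and (8), the slacks in (2) do not depend on the choice of the minimizer. A direct computation shows

$$\mathbb E_Q[y\,\xi_g\mid x]=W_g(x)\big(u_Q(x)-\widehat g(x)\big),\qquad W_g:=\max\{1,(1+|g|)/2\}. \tag{9}$$

Hence $u_Q$ minimizes $\mathcal E_Q$, with value $\mathcal E_Q^*:=1-\int u_Q^2\,dQ_X$. From (8), and from $\mathcal E_Q(h)\ge\mathcal E_Q(\widehat h)$, we get

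$$\mathcal E_Q(h)-\mathcal E_Q^*\ \ge\ \max\Big\{\mathbb E_Q(\xi_h-\xi_{u_Q})^2,\ \int(\widehat h-u_Q)^2\,dQ_X\Big\}. \tag{10}$$

For universal $k$ we have $\inf_H\mathcal E_P=\mathcal E_P^*$, so $\xi_{P,\lambda}\to\xi_{u_P}$ in $L_2(P)$ as $\lambda\to0$.

The first lemma is a version of the usual stability argument (cf. [2]).

**Lemma 4.1** *Let $k$ be universal and $(\lambda_n)$ admissible. Then the expectation of $\mathbb E_T(\xi_{T,\lambda_n}-\xi_{P,\lambda_n})^2$ is $o(\lambda_n^{1/2})$. Consequently, all but $o(n)$ samples satisfy*

$$|\xi_{T,\lambda_n}-\xi_{P,\lambda_n}|<\lambda_n^{1/8}, \tag{11}$$

*and all but $o(n)$ of the samples in $N_P$ are support vectors.*

***Proof:*** We drop $\lambda$ from the subscripts. The optimality of $g_T$, the convexity of $\|\cdot\|_H^2$ and (8) give

$$0\ge2\lambda\langle f_P,f_T-f_P\rangle-2\,\mathbb E_T[y\xi_P(g_T-g_P)]+\mathbb E_T(\xi_T-\xi_P)^2 .$$

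Using (7) for $P$, we obtain

$$\mathbb E_T(\xi_T-\xi_P)^2\le4\sup_{g\in G_\lambda}\big|(\mathbb E_T-\mathbb E_P)[y\xi_Pg]\big| .$$

The variables $y\xi_Pk(x,\cdot)\in H$ and $y\xi_P\in\mathbb R$ have second moments at most $\kappa^2$ and $1$. So the right side has expectation at most $4(1+2\kappa\lambda^{-1/2})n^{-1/2}$, which is $o(\lambda_n^{1/2})$. Markov's inequality yields (11). The last assertion follows because $\xi_{P,\lambda_n}\to\xi_{u_P}$ in probability and $\xi_{u_P}>0$ on $N_P\times Y$. ∎

Like the slow-rate constructions in [10, Ch. 7], the next proof hides labels at scales which the learner has not yet resolved. The unresolved reversals act as noise. We let this apparent noise decrease so slowly that it is felt at every $\lambda$.

***Proof of Theorem 3.1:*** Let $\nu$ be the marginal of $P_0$ and $u_0:=u_{P_0}$. Put

$$a_j:=1-j^{-1/2},\qquad \tau_j:=\tfrac12(1-a_{j+1}),\qquad \pi_j:=\tfrac12(1-a_j/a_{j+1}).$$

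Choose $j_0\ge2$ with $\sum_{j\ge j_0}\pi_j<\varepsilon$. We construct functions $s_j:X\to\{-1,1\}$ and a strictly decreasing sequence $\ell_j>0$, starting with $s_{j_0}:=1$.

Given $s_j$, let $P_j$ have marginal $\nu$ and $u_{P_j}=a_js_ju_0$. By universality there are $h_j\in H$ and $\ell_j\le\tau_j^8$, smaller than its predecessors, with

$$\ell_j\|h_j\|_H^2+\mathcal E_{P_j}(h_j)\le\mathcal E^*_{P_j}+2^{-j}.$$

In particular $h_j\in G_{\ell_j}$. We set $s_{j+1}:=s_j(1-2\cdot\mathbf 1_{F_j})$ for a set $F_j$ still to be chosen. With $\beta(t):=\frac12\big((1-t)_+^2-(1+t)_+^2\big)$ we have

$$\mathcal E_{P_{j+1}}(g)-\mathcal E_{P_j}(g)=2a_{j+1}\int(\pi_j-\mathbf 1_{F_j})\,s_ju_0\,\beta(g)\,d\nu .$$

Take a finite $2^{-j-1}$-net of $\{\beta(g):g\in G_{\ell_j}\}$ in $C(X)$. Lyapunov's convexity theorem provides an $F_j$ with $\nu(F_j)=\pi_j$ for which the integral vanishes on this net. Then $|\mathcal E_{P_{j+1}}-\mathcal E_{P_j}|\le2^{-j}$ on $G_{\ell_j}$.

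By the Borel–Cantelli lemma, $s_j$ converges almost everywhere to a function $s$, and $E:=\{s=-1\}$ has measure less than $\varepsilon$. The resulting $P$ has $u_P=su_0=\lim u_{P_j}$. The sets $G_{\ell_j}$ increase with $j$, so

$$|\mathcal E_P-\mathcal E_{P_j}|\le2^{1-j}\qquad\text{on } G_{\ell_j}.$$

Now let $\ell_{j+1}\le\lambda\le\ell_j$ and $g:=g_{P,\lambda}\in G_{\ell_{j+1}}$. Then

$$\mathcal E_{P_{j+1}}(g)\le\mathcal E_P(g)+2^{-j}\le\ell_j\|h_j\|_H^2+\mathcal E_P(h_j)+2^{-j}\le\mathcal E_{P_j}^*+2^{2-j}.$$

Moreover, $\mathcal E^*_{P_j}-\mathcal E^*_{P_{j+1}}\le a_{j+1}^2-a_j^2\le j^{-3/2}$. So (10) gives $\int(\widehat g-u_{P_{j+1}})^2d\nu=O(j^{-3/2})$. Since $|u_{P_{j+1}}|\le1-2\tau_j$, we find

$$\nu(|g|>1-\tau_j)=O(\tau_j^{-2}j^{-3/2})=O(j^{-1/2}).$$

Outside this set, $\xi_{P,\lambda}\ge\tau_j\ge\lambda^{1/8}$. As $\lambda\to0$ we have $j\to\infty$, and the assertion follows from (11). ∎

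From now on $k$ is Gaussian. For small $\lambda$ we write

$$D=D(\lambda):=\max\{m\in\mathbb N: m^{6m}\le1/\lambda\},\qquad \omega:=D^{-D/2}.$$

Note that $\lambda^{1/8}\le\omega$, and that $\omega=o(a^D)$ for every $a>0$. The next lemma says that, up to errors of size $\omega$, the SVM works with polynomials of degree comparable to $D$.

**Lemma 4.2** *For all sufficiently small $\lambda$ the following hold.*

*(a) Every $g\in G_\lambda$ is within $\omega$ of $\Pi_{10D}$ in the norm $\|\cdot\|_X$.*

*(b) For every $p\in\Pi_D$ there is an $h\in H$ with $\|h-p\|_X+\lambda^{1/2}\|h\|_H\le\omega\|p\|_X$.*

***Proof:*** (a) By the reproducing property, the derivatives of order $M$ of $f\in H$ in a unit direction are bounded by $\|f\|_H\,\sigma^M\sqrt{(2M)!/M!}$. The Taylor remainder of order $M$ at 0 is therefore at most $\|f\|_H(2\sigma)^M/\sqrt{M!}$ on $X$. Take $M=10D$. For large $D$ we have $\lambda^{-1/2}\le D^{4D}$, so the remainder is at most $(2\sigma)^{10D}D^{-D}\le\omega$.

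(b) Let

$$\tilde p:=p\sum_{i<D}\frac{(\sigma\|x\|_2)^{2i}}{i!}\in\Pi_{3D},\qquad h:=e^{-\sigma^2\|x\|_2^2}\,\tilde p .$$

Then $|h-p|\le|p|\,\sigma^{2D}/D!$ on $X$. By (4), with $X$ on the right and the unit polydisc on the left, the coefficients of $\tilde p$ are at most $C^D\|p\|_X$. The functions $\sqrt{(2\sigma^2)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\sigma^2\|x\|_2^2}$ form an orthonormal basis of $H$ [11]. Hence $\|h\|_H\le C_1^DD^{3D/2}\|p\|_X$ for a constant $C_1$. Since $\lambda^{1/2}\le D^{-3D}$, the claim follows. ∎

Both positive results rest on the following lemma. It shows that slacks which are smaller than every exponential in $D$ must mostly vanish.

**Lemma 4.3** *Let $P_X$ have a Lebesgue density and let both labels have positive probability. Suppose that for every $a\in(0,1)$,*

$$P\big(x\notin N_P,\ \xi_{P,\lambda}>a^D\big)\to0\qquad(\lambda\to0).$$

*Then (3) holds for every admissible sequence.*

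***Proof:*** By Lemma 4.1 it suffices to show that there are $o(n)$ support vectors outside $N_P$. Fix $\varepsilon>0$. By (5) and absolute continuity there is a $t\in(0,1)$ with

$$P_X\big(|q|\le t^M\|q\|_X\big)\le\varepsilon\qquad\text{for all } M\ge1,\ 0\ne q\in\Pi_M. \tag{12}$$

Let $a:=t^{11}$ and $\lambda=\lambda_n$. Choose $p\in\Pi_{10D}$ with $\|g_{T,\lambda}-p\|_X\le\omega$. By the hypothesis and (11), all but $o(n)$ samples outside $N_P$ have $\xi_i\le a^D+\omega$. If such a sample is a support vector, then $\xi_i=|g_{T,\lambda}(x_i)-y_i|$, and so

$$|p(x_i)-y_i|\le t^{11D}+2\omega .$$

For each of the constant functions $c=\pm1$, Lemma 4.1 and the law of large numbers give

$$\|g_{T,\lambda}-c\|_X^2\ge\mathbb E_T(\xi_{T,\lambda}-\xi_c)^2\to\int(u_P-c)^2\,dP_X>0 .$$

With probability tending to 1, we therefore have $t^{11D}+2\omega\le t^{10D}\|p-c\|_X$ for both values of $c$. The support vectors in question then lie in two sets of the form (12) with $M=10D$.

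The class of all such sets has VC dimension $O(D^d)=O(\log^dn)$. By the Vapnik–Chervonenkis inequality [10, Ch. 12 and 13], each of them contains at most $\varepsilon n+o(n)$ samples, uniformly over the class. As $\varepsilon$ was arbitrary, the proof is complete. ∎

***Proof of Theorem 3.3 (i):*** We verify the hypothesis of Lemma 4.3. Fix $a\in(0,1)$ and $\varepsilon>0$, choose $t$ as in (12), and put $s:=ta^3$. Since (4) fails for $B$, there are $\ell\ge1$ and $q\in\Pi_\ell$ with $\|q\|_X=1$ and $|q|<s^\ell$ on $B$.

The compact sets $\{|q|\ge s^\ell\}\cap\overline{X_+}$ and $\{|q|\ge s^\ell\}\cap\overline{X_-}$ are disjoint. Choose a polynomial $v$ with $v\ge1$ on the first and $v\le-1$ on the second, and put $C:=1+\|v\|_X$. Let $m$ be the largest even integer with $m\ell\le D/2$. For small $\lambda$ we have $p:=q^mv\in\Pi_D$, and

$$y\,p(x)\ge q(x)^m-Cs^{m\ell}\qquad P\text{-a.s.}$$

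Let $h$ correspond to $p$ as in Lemma 4.2 (b). By (7) and $\mathbb E_P\xi_{P,\lambda}\le1$,

$$\mathbb E_P[y\,\xi_{P,\lambda}\,p]\le\lambda^{1/2}\|h\|_H+\|h-p\|_X\le C\omega .$$

Hence $\mathbb E_P[q^m\xi_{P,\lambda}]\le C(s^{m\ell}+\omega)$. By (12), $q^m>t^{m\ell}$ outside a set of probability at most $\varepsilon$. Markov's inequality now gives

$$P(\xi_{P,\lambda}>a^D)\le\varepsilon+Ca^{3m\ell-D}+C\omega\,(ta)^{-D}.$$

Since $3m\ell-D\ge D/2-6\ell$, the last two terms tend to 0. ∎

***Proof of Theorem 3.7 (i):*** For $P=P_\psi$ we have $\xi_\psi=\xi_{u_P}$ almost surely, so $\mathcal E_P(\psi)=\mathcal E_P^*$. Lemma 4.2 (b) with $p=\psi$ gives $\mathcal E_P(g_{P,\lambda})\le\mathcal E_P^*+O(\omega)$. Outside $N_P$ we have $\xi_{u_P}=0$ almost surely. Therefore (10) yields

$$P\big(x\notin N_P,\ \xi_{P,\lambda}>a^D\big)=O(\omega a^{-2D})\to0,$$

and Lemma 4.3 applies. ∎

We turn to the negative results. The plan is to flatten a polynomial so that it stays exponentially close to the margin on a fixed ball $K$, but just inside it. An exponentially small change of the distribution then makes this polynomial optimal.

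For $K\subset X$ and $i\ge1$, let $\mathcal W_i(K)$ be the set of distributions $P$ such that

$$P\big(x\in K,\ \xi_{P,\lambda}<\lambda^{1/8}\big)<1/i\qquad\text{for some }\lambda<1/i .$$

By (11), every $P\in\bigcap_i\mathcal W_i(K)$ saturates $K$. Below, the norm of a measure is its total variation.

**Lemma 4.4** *Let $K\subset X$ be a ball and $\delta\in(0,1)$. For all large $j$, let $p_j\in\Pi_{3j}$ be uniformly bounded on $X$ with $p_j\le1-\delta^j/2$ on $K$. Let $Q_j$ be distributions with $Q_j(K\times\{-1\})=0$ and*

$$\mathbb E_{Q_j}[y\,\xi_{p_j}\,q]=0\qquad\text{for all } q\in\Pi_{30j}. \tag{13}$$

*Then there are weakly open neighbourhoods $\mathcal V_j$ of $Q_j$ such that, for each $i$ and all sufficiently large $j$, every $P\in\mathcal V_j$ with $\|P-Q_j\|<1/(2i)$ belongs to $\mathcal W_i(K)$.*

***Proof:*** Take $\lambda:=(3j)^{-18j}$, so that $D=3j$. Put

$$\mathcal V_j:=\Big\{P:\ \sup_{g\in G_\lambda}|\mathcal E_P(g)-\mathcal E_{Q_j}(g)|<\omega\Big\}.$$

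This set is weakly open because $G_\lambda$ is relatively compact. Let $h$ correspond to $p_j$ as in Lemma 4.2 (b). For large $j$ we have $h\in G_\lambda$. If $P\in\mathcal V_j$ and $g:=g_{P,\lambda}$, then

$$\mathcal E_{Q_j}(g)\le\lambda\|h\|_H^2+\mathcal E_{Q_j}(h)+2\omega\le\mathcal E_{Q_j}(p_j)+O(\omega).$$

By Lemma 4.2 (a), $g-p_j$ is within $\omega$ of $\Pi_{30j}$. So (13) gives $\mathbb E_{Q_j}[y\xi_{p_j}(g-p_j)]=O(\omega)$, and (8) yields $\mathbb E_{Q_j}(\xi_g-\xi_{p_j})^2=O(\omega)$. On $K\times\{1\}$ we have $\xi_{p_j}\ge\delta^j/2$. Hence

$$Q_j\big(x\in K,\ \xi_g<\delta^j/4\big)=O(\omega\delta^{-2j})\to0,$$

uniformly in $P\in\mathcal V_j$. Finally, $\delta^j/4\ge\lambda^{1/8}$ for large $j$. ∎

For an open ball $U\subset X$ with centre $x_0$ and radius $r$, we write

$$\theta(z):=\sum_{l=1}^d(z_l-x_{0,l})^2,\qquad \Omega:=\{z\in\mathbb C^d:\ \|z\|_2\le2,\ \operatorname{Re}\theta(z)\ge r^2\}.$$

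Then $\Omega\cap X=X\setminus U$, and the interior of $\Omega$ contains $X\setminus\overline U$. It is essential in the next lemma that $K$ does not depend on $p_0$.

**Lemma 4.5** *For every such $U$ and every $\delta\in(0,1)$ there is a ball $K\subset U$ with the following property. For every polynomial $p_0$ with $p_0\ge1$ on $U$ there are $p_j\in\Pi_{3j}$, defined for large $j$ and uniformly bounded on $X$, such that*

$$\|p_j-p_0\|_\Omega\to0,\qquad p_j\ge1-\delta^j\ \text{ on } U,\qquad p_j\le1-\delta^j/2\ \text{ on } K .$$

***Proof:*** Put $s:=r^2\theta/81$. On $X$ we have $0\le s\le1$. On $\Omega$ we have $|\theta|\le9$, and therefore $|s|\le1$ and $|1-s|\le\gamma:=(1-r^4/81)^{1/2}$. Choose $\eta\in(0,1)$ with $(e/\eta)^\eta\gamma^{1-\eta}<1$. We use the Bernstein polynomials of a step function,

$$w_j:=\sum_{l>\eta j}\binom jl s^l(1-s)^{j-l}\in\Pi_{2j}.$$

On $\Omega$ we have $|1-w_j|\le\big((e/\eta)^\eta\gamma^{1-\eta}\big)^j\to0$. On $X$ we have $0\le w_j\le\min\{1,(2s^\eta)^j\}$. Let $K\subset U$ be a ball around $x_0$ on which $2s^\eta\le\delta^2$, so that $w_j\le\delta^{2j}$ on $K$. Then

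$$p_j:=(1-\delta^j)\big(1+(p_0-1)w_j\big)$$

has all the required properties for large $j$. ∎

***Proof of Theorem 3.3 (ii):*** Let $C$ be the constant in (4) and put $\delta:=C^{-30}/2$. Fix an open ball $U$ with $\overline U\subset X_+$, and let $K$ be given by Lemma 4.5. By Baire's theorem it suffices to show that each $\mathcal W_i(K)\cap\mathcal P$ has dense interior in $\mathcal P$.

Let $P_0\in\mathcal P$ be such that its two classes have compact supports $S_\pm\subset X_\pm$. These distributions are dense in $\mathcal P$. The compact sets $S_+\cup\overline U$, $S_-$ and $B$ are pairwise disjoint. Hence there is a polynomial $p_0$ with

$$p_0\ge2\ \text{ on } S_+\cup\overline U,\qquad p_0\le-2\ \text{ on } S_-,\qquad |p_0|\le\tfrac14\ \text{ on } B .$$

Take $p_j$ from Lemma 4.5. For large $j$ we have $|p_j|\le\frac12$ on $B$, and $\xi_{p_j}\le\delta^j$ holds $P_0$-almost surely. By (4),

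$$\big|\mathbb E_{P_0}[y\,\xi_{p_j}\,q]\big|\le\delta^jC^{30j}\|q\|_B=2^{-j}\|q\|_B\qquad\text{for all } q\in\Pi_{30j}.$$

The theorems of Hahn–Banach and Riesz provide a signed measure $\rho=\rho^+-\rho^-$ on $B$ with $\|\rho\|\le2^{-j}$ and

$$\int q\,d\rho=-\mathbb E_{P_0}[y\,\xi_{p_j}\,q]\qquad\text{for all } q\in\Pi_{30j}.$$

Add to $P_0$ the measure $(1-p_j)^{-1}\rho^+$ with label $1$ and the measure $(1+p_j)^{-1}\rho^-$ with label $-1$. The added mass is at most $2^{1-j}$. After normalization we obtain a distribution $Q_j$ which satisfies (13) and $Q_j(K\times\{-1\})=0$. Let $\mathcal V_j$ be as in Lemma 4.4.

Since $B\subset\overline{X_+}$, the first added measure is a weak limit of absolutely continuous measures on $X_+$ of the same mass. The same holds for the second one and $X_-$. Replacing both by close approximations gives a $P_j\in\mathcal P\cap\mathcal V_j$ with

$$\|P_j-P_0\|+\|P_j-Q_j\|=O(2^{-j}).$$

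By Lemma 4.4, for large $j$ a total variation neighbourhood of $P_j$ lies in $\mathcal W_i(K)$. Since $P_j\to P_0$, the first assertion follows. The second follows from (6), because $\{P\in\mathcal P:P_X(K)>1-\varepsilon\}$ is open and non-empty. ∎

***Proof of Theorem 3.7 (ii):*** Choose an open ball $U$ and a larger concentric closed ball $U'\subset X$ with $\psi>1$ on $U'$. Choose also a closed ball $B_0\subset X$ with $|\psi|<1$ on $B_0$. Let $\|\cdot\|_*$ be the supremum norm on $\{z\in\mathbb C^d:\|z\|_2\le2\}$.

On at least half of $B_0$, the square of a polynomial is at most twice its mean over $B_0$. By (5) this controls the norm on $X$, which by (4) controls $\|\cdot\|_*$. So there is a $C\ge1$ with

$$\|q\|_*^2\le C^{2M}\int_{B_0}q^2\,d\mu\qquad\text{for all } M\ge1,\ q\in\Pi_M. \tag{14}$$

Put $\delta:=C^{-60}/4$, and let $K$ be given by Lemma 4.5.

Let $\mathcal A$ be the closure of the real polynomials in $C(\Omega)$. Let $\mathcal O\subset\mathcal A$ be an open ball around $\psi$, so small that every $\varphi\in\mathcal O$ satisfies $\varphi>1$ on $U'\setminus U$ and $|\varphi|<1$ on $B_0$. Fix a smooth function $0\le\chi\le1$ that is supported in $U'$ and equals 1 near $\overline U$. For $\varphi\in\mathcal O$ define, on $X$,

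$$\tilde\varphi:=\chi\psi+(1-\chi)\varphi .$$

Then $\tilde\varphi>1$ on $U'$, and $\tilde\varphi$ is analytic outside $U'$. By Cauchy's estimates, $\varphi\mapsto\tilde\varphi$ is continuous from $\mathcal O$ to $C^\infty(X)$, and it maps $\psi$ to $\psi$. The distribution $P_{\tilde\varphi}$ has $u=1$ on $U$ and $u=\widehat\varphi$ on $X\setminus U$. It depends continuously on $\varphi$ in total variation. By Baire's theorem it therefore suffices to show that each set $\{\varphi\in\mathcal O:P_{\tilde\varphi}\in\mathcal W_i(K)\}$ has dense interior in $\mathcal O$.

The polynomials $p_0\in\mathcal O$ with $p_0>1$ on $\overline U$ are dense in $\mathcal O$. Indeed, a polynomial $p\in\mathcal O$ exceeds 1 near $\partial U$. For $\varepsilon>0$ and large $l$, the entire function $p+\varepsilon e^{l(r^2-\theta)}$ thus exceeds 1 on $\overline U$, and it is within $\varepsilon$ of $p$ on $\Omega$. It remains to take a Taylor polynomial of this function.

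Fix such a $p_0$ and take $p_j$ from Lemma 4.5. On $\Pi_{30j}$ consider the continuously differentiable function

$$\Phi(q):=\int_{X\setminus U}W_{p_j}(x)\int_0^{q(x)}\Big(\widehat{p_j(x)+t}-\widehat{p_j(x)}\Big)\,dt\,d\mu(x)+\int_U(1-p_j)_+\,q\,d\mu .$$

The inner integral is always non-negative. If $\|q\|_*=2^{-j}$ and $j$ is large, it equals $q^2/2$ on $B_0$. For such $q$, (14) gives

$$\Phi(q)\ge\tfrac12C^{-60j}4^{-j}-\delta^j2^{-j}>0=\Phi(0).$$

Hence $\Phi$ has a local minimizer $q_j$ with $\|q_j\|_*<2^{-j}$. The functions $\varphi_j:=p_j+q_j$ converge to $p_0$ in $\mathcal A$, so they eventually lie in $\mathcal O$.

By (9), the vanishing of the derivative of $\Phi$ at $q_j$ is exactly condition (13) for $Q_j:=P_{\tilde\varphi_j}$. Also $Q_j(K\times\{-1\})=0$, because $K\subset U$. For large $j$, Lemma 4.4 now shows that $P_{\tilde\varphi}\in\mathcal W_i(K)$ for all $\varphi$ in a neighbourhood of $\varphi_j$. This proves the required density. ∎

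## References

[1] I. Steinwart. Sparseness of support vector machines—some asymptotically sharp bounds. In *Advances in Neural Information Processing Systems 16*. MIT Press, 2004.

[2] I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.

[3] P.L. Bartlett and A. Tewari. Sparseness vs estimating conditional probabilities: some asymptotic results. *Journal of Machine Learning Research*, 8:775–790, 2007.

[4] I. Steinwart and A. Christmann. Sparsity of SVMs that use the ε-insensitive loss. In *Advances in Neural Information Processing Systems 21*, 2009.

[5] D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. arXiv:2009.10670, 2020.

[6] M. Klimek. *Pluripotential Theory*. Clarendon Press, Oxford, 1991.

[7] Yu.A. Brudnyi and M.I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7:345–356, 1973.

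[8] K. Diederich and J.E. Fornæss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.*, 49:931–936, 1982.

[9] D. Coman, N. Levenberg, and E.A. Poletsky. Quasianalyticity and pluripolarity. *J. Amer. Math. Soc.*, 18:239–252, 2005.

[10] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[11] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.
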